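# How far does the adversary travel? A sharp Hölder threshold for backtracking in min-max problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On semi-algebraic min-max problems with a unique best response, bounded runs of the Backtrack Hölder method move the minimizing player along a path of finite length. We ask whether the same holds for the maximizing player. The step sizes of the method end up proportional to a power $s$ of the gradient norm. We prove that a $\nu$-Hölder best response has finite length whenever $\nu\ge(1+s)/(1+2s)$. For every $s>0$ this threshold is optimal, already for convex-concave problems with three variables. The proof rests on a quantitative form of the non-oscillation property of gradient flows which tolerates errors and is optimal up to logarithms.

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}\ \max_{y\in\mathcal Y}L(x,y)$$
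in a situation where the inner maximization can be carried out. A natural scheme is then
$$y_n=\operatorname*{argmax}_{y\in\mathcal Y}L(x_n,y),\qquad x_{n+1}=x_n-\gamma_n\nabla_xL(x_n,y_n).$$
Bolte, Glaudin, Pauwels and Serrurier [3] observed that, for semi-algebraic data, a unique and continuous best response is automatically Hölder. They used this to tune $\gamma_n$ by a diagonal backtracking, which extends the Hölder steps of [14]. Along a bounded run the backtracking eventually stops, and $\gamma_n$ becomes proportional to $\|\nabla_xL(x_n,y_n)\|^s$ for some $s\geq0$. Łojasiewicz's argument, as in [1, 2], then gives $\sum_n\|x_{n+1}-x_n\|<\infty$. The sequence $(y_n)$ converges by continuity.

**The length of the best response.** Is $\sum_n\|y_{n+1}-y_n\|$ finite too? This sum is the distance that a warm-started inner solver has to cover during the run. Hölder continuity bounds it by a multiple of $\sum_n\|x_{n+1}-x_n\|^\nu$. For every $\nu<1$, that series diverges near sufficiently flat minima. The answer therefore depends on how much the iterates oscillate around the singularities of the best response.

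In continuous time, this belongs to the circle of problems around Thom's gradient conjecture. That conjecture was proved in [9], where the stronger non-oscillation conjecture of Kurdyka and Moussu is also stated. Two recent preprints establish non-oscillation for analytic [15] and for definable potentials [16]. Along a non-oscillating trajectory every semi-algebraic function is eventually monotone, so in their settings the continuous-time question has a positive answer.

These theorems concern exact trajectories. With a Hölder gradient, the iterates may cross a hyperplane at every step, even though the step sizes tend to zero. The discrete estimates we know of control the length [6] or the diameter [10] of $(x_n)$ itself, and such bounds do not survive a Hölder map. We need an estimate of how much oscillation a given discretization error can produce.

**Contributions.**

- We prove that the best response has finite length when $\nu\ge(1+s)/(1+2s)$, equality included (Theorem 3.1). No convexity or concavity is assumed.
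- We show that this threshold is optimal for every $s>0$ (Theorem 4.1). In particular, when $\nu\le1/2$, no tuning of the method guarantees finite length.
- We prove a stability estimate for approximate gradient curves of any $C^1$ semi-algebraic or globally subanalytic function (Theorem 2.3). Up to logarithms, the energy of their oscillations at scale $\eta$ is at most $\eta$ plus the energy of the error. The estimate is uniform over curves and time horizons. To our knowledge it is the first non-oscillation estimate of this kind for perturbed trajectories. Its proof does not use [15, 16].

All proofs are in the appendices.

## 2 Gradient curves with errors

### 2.1 Framework: the best response and its exponent

We keep the hypotheses of [3]. The set $\mathcal Y\subset\mathbb R^{d'}$ is nonempty, closed and semi-algebraic.

**Assumption 2.1.** The function $L$ is $C^1$ and semi-algebraic, and $\nabla_xL$ is locally Lipschitz in $(x,y)$. For each $x$, the function $L(x,\cdot)$ has a unique maximizer $p(x)$ on $\mathcal Y$, and $p$ is continuous.

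By [3, Proposition 2.4] and its proof, the value function $g=\max_{y\in\mathcal Y}L(\cdot,y)$ is $C^1$ and semi-algebraic, with $\nabla g(x)=\nabla_xL(x,p(x))$. Moreover $p$ is semi-algebraic and locally Hölder. If $p$ is $\nu$-Hölder on a ball, with $\nu\le1$, then so is $\nabla g$.

### 2.2 A stability estimate

This subsection is independent of the min-max structure. *Definable* means globally subanalytic, which includes semi-algebraic. Fix a $C^1$ definable function $f:\mathbb R^d\to\mathbb R$ and a compact definable set $K$.

**Definition 2.2 (Approximate gradient curves).** For a Lipschitz curve $x:[0,T]\to K$, put
$$G(t)=\|\nabla f(x(t))\|,\qquad e(t)=\dot x(t)+\nabla f(x(t)).$$
Given $\omega\in\,]0,1/2]$, we call $x$ an *$\omega$-gradient curve* if $G>0$ on $[0,T]$ and $\|e\|\le\omega G$ almost everywhere. Its *defect* is
$$D(x)=\int_0^T\frac{\|e\|^2}{G}\,dt .$$

Since $G\,dt$ is comparable to arclength, the defect is essentially the squared relative error integrated along the curve.

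**Theorem 2.3 (Oscillations are controlled by the defect).** *Let $h:\mathbb R^d\times\,]0,1[\,\to\mathbb R$ be definable and Lipschitz, with $|h(x,\eta)|\le c_0\eta$ for some $c_0>0$. There exist $C,\omega>0$ such that, for every $\omega$-gradient curve in $K$ and every $\eta\in\,]0,1/2]$,*
$$\int_0^T\Big|\frac{d}{dt}h(x(t),\eta)\Big|^2\frac{dt}{G(t)}\ \le\ C\log^{d+1}(1/\eta)\,\big(\eta+D(x)\big).\tag{2.1}$$

**Remark 2.4.** A typical choice is $h(x,\eta)=\min\{\eta,\operatorname{dist}(x,Z)\}$ with $Z$ definable. The left side of (2.1) then measures the motion towards and away from $Z$ within distance $\eta$ of it.

Both terms on the right are needed. Take $f(x)=-x_1$ in the plane. An exact trajectory crossing $Z=\{x_1=0\}$ gives $2\eta$ on the left. A curve with $\dot x_1=1$ that zigzags within distance $\eta$ of $Z=\{x_2=0\}$ gives exactly $D(x)$. We have not tried to optimize the power of the logarithm.

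## 3 Finite length for min-max problems

We recall the method [3, Algorithm 3], written in terms of $g$.

> **Algorithm 1: Backtrack Hölder.**
> *Input:* $\delta,\alpha\in\,]0,1[$, $\gamma,\rho>0$, $x_0\in\mathbb R^d$. Set $k_{-1}=0$.
> For $n=0,1,\dots$, put $y_n=p(x_n)$ and $G_n=\|\nabla g(x_n)\|$. Let $k_n$ be the least integer $k\ge k_{n-1}$ for which $\gamma_n=\gamma\alpha^k\min\{1,G_n^{\rho k}\}$ satisfies
> $$g(x_n-\gamma_n\nabla g(x_n))\le g(x_n)-\delta\gamma_nG_n^2 .$$
> Set $x_{n+1}=x_n-\gamma_n\nabla g(x_n)$.

Suppose that $(x_n)$ is bounded. By [3, Theorem 3.1] and its proof, $k_n$ is eventually equal to a constant $\bar k$, and $(x_n)$ has finite length and converges to a critical point $x^*$ of $g$.

**Theorem 3.1 (Finite length of the best response).** *Under Assumption 2.1, consider a bounded run of Algorithm 1 and put $s=\rho\bar k$. Suppose that $p$ is $\nu$-Hölder near $x^*$, where*
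$$\frac{1+s}{1+2s}\le\nu\le1.\tag{3.1}$$
*Then, with the convention $0/0=0$,*
$$\sum_n\frac{\|y_{n+1}-y_n\|^2}{\|x_{n+1}-x_n\|}<\infty,\qquad\text{and hence}\qquad\sum_n\|y_{n+1}-y_n\|<\infty .$$

**Remark 3.2 (Tuning and variants).**

(a) For $\nu>1/2$, condition (3.1) reads $s\ge(1-\nu)/(2\nu-1)$. If $\rho$ is at least this large, one rejected step is enough for the condition to hold. Sufficient decrease only calls for the smaller exponent $(1-\nu)/\nu$.

(b) For $s>0$, the proof uses only that $(x_n)$ converges and that $\gamma_n/G_n^s$ stays between two positive constants.

(c) The theorem also holds for min-min problems. The one change needed is indicated in the proof. We do not claim that (3.1) is optimal in that case.

## 4 A chattering example

Below the threshold, the iterates may settle into a stable zigzag across a valley. The zigzag is too small for the decrease test to detect, but the best response magnifies it. This happens for
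$$L\big((a,z),y\big)=\frac Am\,a^m+zy-\frac{\nu}{1+\nu}|y|^{1+1/\nu},\qquad (a,z)\in\mathbb R^2,\quad y\in\mathbb R.\tag{4.1}$$

**Theorem 4.1 (The threshold is optimal).** *Let $\delta,\alpha,\gamma,\rho$ be any parameters of Algorithm 1, and let $0<\nu_0<(1+\rho)/(1+2\rho)$. There is a convex-concave problem of the form (4.1) which satisfies Assumption 2.1, has a locally $\nu_0$-Hölder best response, and has the following property. For a nonempty open set of initial points, the run is bounded, $k_n=1$ for all $n\ge0$, and*
$$\sum_n|y_{n+1}-y_n|=\infty .$$

For instance, with $\rho=1/2$ and one backtrack, the critical exponent is exactly $3/4$.

## A Extra material

We use cell decomposition and the dimension theory of definable sets freely, see [5]. We also use three published facts.

**Łojasiewicz inequality** [8]. For $f$ and $K$ as in Section 2.2, there are a nonempty finite set $Z_f\subset\mathbb R$, $c>0$ and $\theta\in\,]0,1[$ such that
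$$\|\nabla f\|\ge c\operatorname{dist}(f,Z_f)^\theta\quad\text{on }K.\tag{A.1}$$

**Decomposition into sheets** [7]. A compact definable set of dimension $j$ is the union of a compact definable set of smaller dimension and finitely many *sheets*. In suitable orthonormal coordinates, a sheet is the closure of $\phi(O)$, where $O\subset\mathbb R^j$ is bounded, open and definable, and $\phi(m)=(m,\vartheta(m))$ is definable and $C^3$ with bounded first derivative. For $j=0$ a sheet is a point.

**Preparation theorem** ([11, 13], in the form of [4, Theorem 2.4]). Consider finitely many definable functions of $(m,z)$ on a definable subset of $\mathbb R^k\times\mathbb R$. This set has a finite partition into definable cylinders of two kinds.

- A *thin* cylinder is the graph of a continuous function over its base.
- A *fat* cylinder is an open band over its base, between two continuous functions which may be infinite.

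Each fat cylinder has a definable *center* $\kappa(m)$, whose graph it does not meet, such that each of the given functions has the form
$$a(m)\,|z-\kappa(m)|^r\,U(\varphi(m,z)),\qquad \varphi_l(m,z)=a_l(m)|z-\kappa(m)|^{r_l},\tag{A.2}$$
on it. Here $a,a_l$ are definable, $r,r_l$ are rational, $\varphi$ is bounded, and $U$ is analytic and nonvanishing near the closure of the image of $\varphi$.

**Notation.** The letters $c,C$ denote positive constants which may change from line to line. In the proof of Theorem 2.3 they never depend on the curve, on $\eta$ or on $\varepsilon$. For a closed set $B$, put $d_B=\min\{1,\operatorname{dist}(\cdot,B)\}$, with $d_\emptyset=1$ and $\dim\emptyset=-1$. We write $\operatorname{lip}H(x)$ for the local Lipschitz modulus of $H$ at $x$.

**Definition A.1 (Tests).** A *test for $B$* is a pair $(H,\varpi)$ of positive continuous definable functions on an open set $U$, with $H$ locally Lipschitz, such that
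$$\varpi\le Cd_B,\qquad\varpi\operatorname{lip}H\le CH .$$
Its *speed* along a curve $x$ is $\varpi(x)\,|\frac d{dt}\log H(x)|$ when $x(t)\in U$, and $0$ otherwise.

A test for $B$ is also a test for every closed subset of $B$. Along an $\omega$-gradient curve, its speed is at most $CG$. The speed vanishes when $x(t)\in B$, and its quotient by $d_B$ is then taken to be $0$.

## B Proofs

### Proof of Theorem 2.3

After multiplying $f$ by a $C^1$ semi-algebraic cutoff equal to $1$ near $K$, we may assume that $f$ is bounded. We prove the following statement by induction on dimension. It splits time into a quiet part $Q$, where speeds are small in the mean square, and a remainder, where they are integrable relative to the distance to $B$.

**Proposition B.1.** *Let $B\subset\mathbb R^d$ be compact and definable, with $\dim B\le j<d$. Let $\Sigma$ be the sum of the speeds of finitely many tests for $B$. There are $C,q\ge1$ and $\omega>0$ with the following property.*

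*Let $\varepsilon\in\,]0,1/2]$ and $\mathcal L=\log_2(1/\varepsilon)$. For every $\omega$-gradient curve in $K$ with defect at most $\varepsilon$, there is a union $Q\subset[0,T]$ of at most $C\mathcal L^{j+1}$ intervals such that $G\ge\varepsilon^q$ outside $Q$ and*
$$\int_Q\frac{\Sigma^2}{G}\,dt\le C\varepsilon\mathcal L^{j+1},\qquad\int_{[0,T]\setminus Q}\frac{\Sigma}{d_B}\,dt\le C\mathcal L^{j+1}.\tag{B.1}$$

*Proof.* **The case $j=-1$.** Along the curve, $\frac d{dt}f\le-G^2/2$. By (A.1),
$$G\,dt\le C\operatorname{dist}(f,Z_f)^{-\theta}\,|df| .$$
Let $Q$ be the set of times at which $\operatorname{dist}(f,Z_f)\le\varepsilon^{1/(1-\theta)}$. Since $f$ decreases, $Q$ is a union of at most $|Z_f|$ intervals, $\int_QG\le C\varepsilon$ and $\int_0^TG\le C$. Outside $Q$ we have $G\ge c\,\varepsilon^{\theta/(1-\theta)}\geq\varepsilon^q$ for a suitable $q$. As $\Sigma\le CG$, this proves the claim.

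**Induction step.** Let $j\ge0$. If the claim holds for finitely many sets, it holds for their union: take the union of the sets $Q$. We may therefore assume that $B$ is a sheet of dimension $j$.

Lemmas C.3 to C.5 provide:

- a compact definable set $B'\subset B$ of dimension less than $j$;
- constants $\tau,\omega,\Theta$;
- coordinates $(m,w)$ on $\Omega_\tau=\{d_B<\tau d_{B'}\}$;
- a finite family $\mathcal A$ of nonnegative functions of $m$.

Consider the following tests for $B'$:

- the given tests;
- $(d_B,d_B)$ outside $B$, and $(d_{B'},d_{B'})$ outside $B'$;
- for each $a\in\mathcal A$, the pair $(a\circ m,d_{B'})$ on the part of $\Omega_\tau$ where $a\circ m>0$.

The last pairs are tests by Lemmas C.3(d) and C.4. Let $\Sigma'\ge\Sigma$ be the sum of all these speeds. After decreasing $\omega$, the induction hypothesis gives an exponent $q$ and a set $Q'$ for $(B',\Sigma')$, with bounds of order $\mathcal L^j$.

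We first enlarge $Q'$. Add to it each component of $\{t\notin Q':d_{B'}<2\Theta\varepsilon\}$ on which $d_{B'}$ takes a value below $\Theta\varepsilon$. Such a component either is a whole component of $[0,T]\setminus Q'$, or contributes at least $1/2$ to $\int\Sigma'/d_{B'}$. Hence at most $C\mathcal L^j$ intervals are added. On them,
$$\Sigma'^2/G\le C\Sigma'\le C\varepsilon\,\Sigma'/d_{B'} .$$
So the enlarged $Q'$ satisfies the same bounds, and $d_{B'}\ge\Theta\varepsilon$ outside it.

Next, cut the complement of $Q'$ into at most $C\mathcal L^j$ intervals $I$ with $\int_I\Sigma'/d_{B'}\le c_1$, where $c_1<\tau/2$ is a small constant. On each of them the ratio $d_B/d_{B'}$ varies by at most $c_1$. There are two cases.

If this ratio stays at least $\tau/2$ on $I$, then $\int_I\Sigma/d_B\le1$.

Otherwise the curve stays in $\Omega_\tau$ on the closure of $I$. There, $\log d_{B'}$ has variation at most $c_1$. Each $a\circ m$ with $a\in\mathcal A$ either vanishes identically or has a logarithm of variation at most $c_1$. For $c_1$ small enough, Lemma C.5 applies. It gives a union $Q_I$ of at most $C$ intervals with
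$$\int_{Q_I}\Sigma^2/G\le C\varepsilon,\qquad\int_{I\setminus Q_I}\Sigma/d_B\le C\mathcal L .$$

The set $Q=Q'\cup\bigcup_IQ_I$ has the required properties. ∎

To deduce Theorem 2.3, view $f$ as a function of $(x,\eta)\in\mathbb R^{d+1}$ which does not depend on $\eta$. The curve $t\mapsto(x(t),\eta)$ lies in $K\times[0,1]$ and has the same $G$, the same $\|e\|$ and the same defect as $x$.

Apply Proposition B.1 with $B=K\times\{0\}$, $j=d$, and the test $H=h+2c_0\eta$, $\varpi=\eta$. Along the curve, $d_B=\eta$ and $\Sigma$ is comparable to $|\frac d{dt}h|$. If $D(x)\le\eta$, take $\varepsilon=\eta$. Since $\Sigma^2/G\le C\eta\,\Sigma/d_B$, the two bounds (B.1) give
$$\int_0^T\Sigma^2/G\le C\eta\log^{d+1}(1/\eta).$$
In general, cut the curve into at most $1+D(x)/\eta$ pieces of defect at most $\eta$ and add the bounds. ∎

### Proof of Theorem 3.1

Put $\Delta_n=\|x_{n+1}-x_n\|=\gamma_nG_n$. Since $\sum\Delta_n<\infty$, the second assertion follows from the first by Cauchy–Schwarz. If $s=0$, then $\nu=1$ and the first assertion is immediate. If some $G_n$ vanishes, the sequence is stationary. We exclude both cases.

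Let $K$ be a closed ball centered at $x^*$ on which $P=(p,\nabla g)$ is $\nu$-Hölder, with constant $\beta$. The modulus of continuity of $P$ on $K$ is semi-algebraic. By its Puiseux expansion, we may increase $\nu$ and assume it rational.

**Step 1: decomposition by scales.** For $\eta>0$ define, coordinate by coordinate,
$$P_\eta(x)=\min_{z\in K}\big\{P(z)+\beta(\|x-z\|+\eta)^\nu\big\},\qquad h(x,\eta)=\eta^{1-\nu}\big(P_\eta(x)-P_{2\eta}(x)\big).$$
We have $\|P_\eta-P\|\le C\eta^\nu$ on $K$, and $\|P_\eta-P_{2\eta}\|\le C\eta^\nu$ everywhere. The local Lipschitz modulus of $(x,\eta)\mapsto P_\eta(x)$ is at most $C\eta^{\nu-1}$. Hence Theorem 2.3 applies, with $f=g$, to each coordinate of $h$. Fix an $\omega$ which works for all of them. With $\eta_k=2^{-k}$,
$$P_{\eta_k}=P_1+\sum_{i=1}^k\eta_i^{\nu-1}h(\cdot,\eta_i).\tag{B.2}$$

**Step 2: the polygon is an approximate gradient curve.** Let $x(t)$ run through each segment $[x_n,x_{n+1}]$ in time $\gamma_n$, with velocity $-\nabla g(x_n)$. Put
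$$o_n=\max_{x\in[x_n,x_{n+1}]}\|P(x)-P(x_n)\| .$$
After discarding finitely many iterates, the polygon lies in $K$, $G_n\le1$, and $\gamma_n=\gamma\alpha^{\bar k}G_n^s$.

On the $n$-th segment, $\|e\|\le o_n\le CG_n^{\nu(1+s)}$. By (3.1) we have $\nu(1+s)>1$, so $o_n/G_n\to0$. After discarding more iterates, every finite part of the polygon is an $\omega$-gradient curve, and $G_n/2\le G(t)\le2G_n$ on the $n$-th segment.

Choose $b\in\,]0,1[$ with $\theta(1+b)<1$, where $\theta$ is given by (A.1) for $g$. Since $\frac d{dt}g\le-G^2/2$,
$$\sum_n\Delta_nG_n^{-b}\le C\int G^{1-b}\,dt\le C\int\operatorname{dist}(g,Z_g)^{-\theta(1+b)}\,|dg|<\infty.\tag{B.3}$$

Let $a_*=1/(1+2s)$. Each of the inequalities $a_*s\ge1-\nu$, $a_*\le2\nu-1$ and $\nu/a_*\ge1+s$ is equivalent to the lower bound in (3.1). We can therefore fix $a>a_*$ so close to $a_*$ that
$$as>1-\nu,\qquad a(1-b)<2\nu-1,\qquad 2\nu/a\ge2(1+s)-b,\qquad a(1+s)\le1.\tag{B.4}$$

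Fix $n_1$, restrict all indices to $n<n_1$, and set
$$W^2=\sum_{n<n_1}o_n^2/\Delta_n .$$
As $\|y_{n+1}-y_n\|\le o_n$, it suffices to bound $W$ independently of $n_1$.

**Step 3: one scale.** Fix $k\ge1$, and write $\eta=\eta_k$ and $u=\eta^a$. Let $V_{n,k}$ be the variation of $h(\cdot,\eta)$ along the $n$-th segment, and put
$$Z_k=\sum_{n:\,G_n\le u}V_{n,k}^2/\Delta_n .$$
Consider the maximal blocks of consecutive indices with $G_n\le2u$. Keep those which contain an index with $G_n\le u$, and let $R$ be their number. Their total defect is at most
$$\sum_{G_n\le2u}\frac{2\gamma_no_n^2}{G_n}=\sum_{G_n\le2u}2\gamma_n^2\,\frac{o_n^2}{\Delta_n}\le Cu^{2s}W^2.\tag{B.5}$$

To bound $R$ we use the min-max structure. Since $g(x')\ge L(x',p(x))$ and $\nabla_xL$ is locally Lipschitz, there is $\Lambda$ such that, on $K$,
$$g(x')\ge g(x)+\langle\nabla g(x),x'-x\rangle-\tfrac\Lambda2\|x'-x\|^2 .$$
Adding this to the inequality with $x$ and $x'$ exchanged gives
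$$\langle\nabla g(x_{n+1})-\nabla g(x_n),\nabla g(x_n)\rangle\le\Lambda\gamma_nG_n^2 .$$
Hence $G_{n+1}^2\le(1+2\Lambda\gamma_n)G_n^2+o_n^2$, and
$$\log(G_{n+1}/G_n)\le\Lambda\gamma_n+o_n^2/G_n^2 .$$
Every block except possibly the last ends with a rise of the gradient norm from at most $u$ to more than $2u$, through steps with $u/2\le G_n\le2u$. By (B.3),
$$(R-1)\log2\le\sum_{u/2\le G_n\le2u}\Big(\Lambda\gamma_n+\frac{\gamma_n}{G_n}\,\frac{o_n^2}{\Delta_n}\Big)\le Cu^{b-1}+Cu^{s-1}W^2.\tag{B.6}$$
(For a min-min problem the quadratic inequality is reversed and gives $G_{n+1}\ge(1-\Lambda\gamma_n)G_n$. Counting falls instead of rises yields the same bound on $R$.)

By Cauchy–Schwarz, $V_{n,k}^2/\Delta_n$ is at most $C\int\|\frac d{dt}h\|^2/G$, the integral being taken over the $n$-th segment. Apply Theorem 2.3 to each block and use (B.5) and (B.6). The last inequality in (B.4) gives $\eta u^{s-1}\le u^{2s}$, so
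$$Z_k\le Ck^{d+1}\big(\eta_k^{1-a(1-b)}+\eta_k^{2as}W^2\big).\tag{B.7}$$
Since $h$ is Lipschitz, we also have $Z_k\le C\sum\Delta_n\le C$.

**Step 4: summing the scales.** For each $n$, use (B.2) with the largest $k\ge0$ such that $G_n\le\eta_k^a$. This gives
$$o_n\le C\Delta_n+CG_n^{\nu/a}+\sum_{k\ge1:\ G_n\le\eta_k^a}\eta_k^{\nu-1}V_{n,k}.$$
By (B.3) and the third inequality in (B.4), $\sum G_n^{2\nu/a}/\Delta_n\le C$. Minkowski's inequality therefore yields
$$W\le C+\sum_{k\ge1}\eta_k^{\nu-1}Z_k^{1/2}.$$
Use $Z_k\le C$ for $k\le k_0$, and (B.7) for $k>k_0$:
$$W\le C(k_0)+C\sum_{k>k_0}k^{(d+1)/2}\Big(\eta_k^{(2\nu-1-a(1-b))/2}+\eta_k^{\,as-1+\nu}\,W\Big).$$
Both exponents of $\eta_k$ are positive by (B.4). Choose $k_0$, independently of $n_1$, so that the coefficient of $W$ is at most $1/2$. Since $W$ is finite, it is bounded independently of $n_1$. ∎

### Proof of Theorem 4.1

Choose a rational $\nu\ge\nu_0$ with
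$$\frac1{1+\rho}<\nu<\frac{1+\rho}{1+2\rho},$$
and put $q=\nu/(1-\nu)$. Then $\rho q>1$ and $\kappa:=\rho(q-1)<1$. Choose an even $m\ge2$ with $(m-1)(1-\kappa)\ge1$. For a small $a_0>0$, take $A=3a_0^{2-m}/\gamma$ in (4.1). Assumption 2.1 holds, and
$$p(a,z)=\operatorname{sign}(z)|z|^\nu,\qquad g(a,z)=\frac Am\,a^m+\frac{|z|^{1+\nu}}{1+\nu}.$$

For $0<a\le a_0$ set
$$u=Aa^{m-1},\qquad t=\alpha\gamma u^\rho,\qquad\zeta=|z|^{1-\nu}/t .$$
The map $\psi(\zeta)=\zeta^\nu(1-\zeta)^{1-\nu}$ fixes $1/2$, and $|\psi'(1/2)|=|2\nu-1|<1$. Fix a compact interval $I\subset\,]0,1[$ around $1/2$ which $\psi$ maps into its interior. Let
$$\mathcal R=\{(a,z):\ 0<a\le a_0,\ \zeta\in I\}.$$
Below, $o(\cdot)$ refers to $a_0\to0$ and is uniform on $\mathcal R$. Note that $u\le3a/\gamma$.

**The region $\mathcal R$ is invariant when $k=1$.** On $\mathcal R$ we have $|p|=(\zeta t)^q=o(u)$, because $\rho q>1$. Thus $\|\nabla g\|=u(1+o(1))$, and the step size for $k=1$ is $t(1+o(1))$. The next point satisfies
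$$0<a^+<a,\qquad a^+=a(1-o(1)),\qquad z^+=z\big(1-1/\zeta+o(1)\big),\qquad\zeta^+=\psi(\zeta)+o(1).$$
For $a_0$ small it lies in $\mathcal R$, and $z$ changes sign.

**The step with $k=1$ is accepted.** The first term of $g$ decreases by $tu^2(1+o(1))$. The second term is $O(t^{1+2q})=o(tu^2)$ both before and after the step. As $\delta<1$, the test holds.

**The step with $k=0$ is rejected initially.** Start in $\mathcal R$ with $a=a_0$. The step $\gamma$ sends $a_0$ to $-2a_0$, which increases the first term of $g$ by a fixed positive multiple of $a_0^2$. The second term can decrease by at most $o(a_0^2)$, so the test fails. By continuity it fails on a nonempty open subset of $\mathcal R$.

From these initial points, $k_n=1$ for all $n$ and the run stays in $\mathcal R$. The first coordinate $a_n$ decreases by $t_nu_n(1+o(1))$ at each step, so it tends to $0$. Since the signs of $y_n$ alternate,
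$$|y_{n+1}-y_n|\ge|y_n|\ge c\,t_n^q\ge c\,(t_nu_n)\,u_n^{\kappa-1}\ge c\,\frac{a_n-a_{n+1}}{a_n}.$$
The series of the right-hand sides diverges, because $\prod_n(a_{n+1}/a_n)=0$. ∎

## C Lemmas

Lemmas C.1 and C.2 use the preparation theorem in the way it is used to build Lipschitz stratifications [12, 13], where estimates such as C.1(b) originate. Lemma C.3(a) is a parametric form of the Bochnak–Łojasiewicz inequality, which is also central in [9]. A length estimate in a fiber over a moving parameter appears in [15] as well, for exact trajectories.

For an open set $O\subset\mathbb R^k$, put $\ell_O=d_{\mathbb R^k\setminus O}$. To *shrink* $O$ means to replace it by a dense open definable subset. This can only decrease $\ell_O$. Partially defined functions are extended by zero when needed.

**Lemma C.1 (Logarithmic derivatives).** *Let $H:\mathbb R^k\to\mathbb R$ be definable.*

*(a) Write points as $(m,z)\in\mathbb R^{k-1}\times\mathbb R$. There are finitely many definable functions $\kappa_i(m)$ such that, off their graphs,*
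$$|\partial_zH|\le C|H|\big/\min_i|z-\kappa_i(m)| .$$

*(b) There is a dense open definable set $O$ on which $H$ is $C^1$, has locally constant sign, and satisfies $\|\nabla H\|\le C|H|/\ell_O$.*

*Proof.* For (a), prepare $H$. Take as $\kappa_i$ the centers and the functions which define the thin cylinders. On a fat cylinder, (A.2) gives
$$(z-\kappa)\,\partial_zH=H\Big(r+\sum_lr_l\,\varphi_l\,\frac{\partial_lU(\varphi)}{U(\varphi)}\Big),$$
and the last factor is bounded.

For (b), start from a dense open definable set on which $H$ is $C^1$ with locally constant sign. Apply (a) in each coordinate direction, and remove the closures of all the graphs obtained. ∎

A *gauge* on an open set $O\subset\mathbb R^j$ is a family of seminorms
$$|\xi|_m=C\sum_l\frac{|\langle\nabla a_l(m),\xi\rangle|}{a_l(m)},$$
where the $a_l$ are finitely many positive $C^1$ definable functions on $O$.

**Lemma C.2 (Lifting).** *Let $\mathcal H$ be a finite family of definable functions on a definable set $Z\subset\mathbb R^j\times\mathbb R^k$. There is a gauge on a dense open definable set $O\subset\mathbb R^j$ with the following property.*

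*For every $(m,w)\in Z$ with $m\in O$, and every $\xi\in\mathbb R^j$, there is a curve $\pi(t)=(m+t\xi,w(t))$ in $Z$, defined near $0$ and differentiable at $0$, with $w(0)=w$. For all $H\in\mathcal H$, the function $H\circ\pi$ is differentiable at $0$ and*
$$|(H\circ\pi)'(0)|\le|H(m,w)|\,|\xi|_m .$$

*Proof.* We argue by induction on $k$. For $k=0$, take a $C^1$ cell decomposition adapted to $Z$, to the functions and to their signs. Let $O$ be the union of its open cells. Build the gauge from the functions $|H|$, replaced by $1$ on the cells where $H$ vanishes or is undefined.

For $k\ge1$, prepare $\mathcal H$ in the last variable $z$. Finitely many gauges are dominated by a single one on the intersection of their domains, so it suffices to treat one cylinder.

For a thin cylinder, apply the induction hypothesis on its base, to the function which defines the cylinder and to the functions induced by $\mathcal H$.

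For a fat cylinder, apply it on the base to the center $\kappa$ and to all the coefficients $a,a_l$ in (A.2). Lift the resulting curve by keeping $z-\kappa$ constant. By continuity, the lift stays in the cylinder for small $t$. Along it, $|a'|\le|a|\,|\xi|_m$ and $|\varphi_l'|\le|\varphi_l|\,|\xi|_m$ at $t=0$. Since $\varphi$ and $\nabla U(\varphi)/U(\varphi)$ are bounded, $|(H\circ\pi)'(0)|\le C|H|\,|\xi|_m$. Absorb $C$ into the gauge. ∎

In the remaining lemmas $f$ is bounded, $B=\overline{\phi(O)}$ is a sheet of dimension $j<d$, and $\Sigma$ is the sum of the speeds of finitely many tests for $B$. Put $J=D\phi$. Let the columns of $N(m)$ form a definable $C^2$ orthonormal basis of the normal space, obtained by Gram–Schmidt. Then $J^TJ\succeq \mathrm{Id}$ and $J^TN=0$. On $O\times\mathbb R^{d-j}$ define
$$\Psi(m,w)=\phi(m)+N(m)w,\qquad F=f\circ\Psi .$$
Shrinking $O$ does not change $B$.

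**Lemma C.3 (Reference levels).** *After shrinking $O$, there are a gauge on $O$ and finitely many bounded $C^1$ definable functions $\kappa_i$ on $O$ such that the following hold, with $\ell=\ell_O$.*

*(a) $\min_i|F-\kappa_i|\le C\|w\|\,\|\nabla_wF\|$.*

*(b) For all $i$ and $\xi$,*
$$|\langle\nabla_mF-\nabla\kappa_i,\xi\rangle|\le\big(\|w\|\,\|\nabla_wF\|+|F-\kappa_i|\big)|\xi|_m,\qquad\|DN(m)\xi\|\le|\xi|_m\le C\|\xi\|/\ell .$$

*(c) Along $x=\Psi(m,w)$, with $(m,w)$ a Lipschitz curve, $\Sigma\le C(\|\dot w\|+\|w\|\,|\dot m|_m)$ almost everywhere.*

*(d) Put $X_i=-(J^TJ)^{-1}\nabla\kappa_i$. Let $\mathcal A$ consist of the functions which define the gauge, together with the functions $|X_i|_m$ and $\|X_i\|$. Each $a\in\mathcal A$ is $C^1$, has locally constant sign, and satisfies $\|\nabla a\|\le Ca/\ell$. Moreover $\|D^2\phi\|\le C/\ell$.*

*Proof.* (a) Apply Lemma C.2 to the set $\{(m,z,w):F(m,w)=z\}$, with base variables $(m,z)$ and with the coordinates of $w$ as functions. Lift the direction $\partial_z$ and differentiate $F(m,w(t))=z+t$. For $(m,z)$ in a dense open definable set $O_1$, this gives
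$$1\le\|\nabla_wF\|\,\|w\|\,|\partial_z|_{(m,z)} .$$
By Lemma C.1(a), $|\partial_z|_{(m,z)}\le C/\min_i|z-\kappa_i(m)|$ for suitable $\kappa_i$.

The complement of $O_1$ has dimension at most $j$. After shrinking $O$, its part above $O$ lies in finitely many definable graphs, which we add to the $\kappa_i$. This proves (a) when $F$ differs from all the $\kappa_i$, and otherwise (a) is trivial. Truncating each $\kappa_i$ to $[\inf f,\sup f]$ preserves (a). Shrink $O$ to make the $\kappa_i$ of class $C^1$.

(b) and (d). Apply Lemma C.2 on $O\times\mathbb R^{d-j}$ to the coordinates of $w$, the functions $F-\kappa_i$, the entries of $N$, and the functions $H\circ\Psi$ for all the tests. The lifts satisfy $\|w'(0)\|\le\|w\|\,|\xi|_m$, so the chain rule gives the first inequality in (b). The bound on $DN$ follows after multiplying the gauge by $\sqrt d$.

The gauge and the family $\mathcal A$ are now fixed. Apply Lemma C.1(b) to $\mathcal A$ and to the bounded entries of $J$, and shrink $O$ a last time. This gives (d), and with it $|\xi|_m\le C\|\xi\|/\ell$.

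(c) Fix a time at which the curve lies in the domain of a test $(H,\varpi)$ and the relevant derivatives exist. Compare the curve with the image under $\Psi$ of the lift of $\xi=\dot m$. Their velocities differ by at most $\|\dot w\|+\|w\|\,|\dot m|_m$. Therefore
$$\Big|\frac d{dt}H\Big|\le H\,|\dot m|_m+\operatorname{lip}H\cdot\big(\|\dot w\|+\|w\|\,|\dot m|_m\big).$$
Multiply by $\varpi/H$ and use $\varpi\le Cd_B\le C\|w\|$. ∎

**Lemma C.4 (Tubular coordinates).** *The set $B'=B\setminus\phi(O)$ is compact and has dimension less than $j$. For $\tau$ small, the set $\Omega_\tau=\{d_B<\tau d_{B'}\}$ carries $C^1$ definable coordinates $(m,w)$ with bounded derivatives, such that*
$$x=\Psi(m,w),\qquad\|w\|=d_B(x),\qquad C^{-1}\ell(m)\le d_{B'}(x)\le C\ell(m).$$
*The constants do not depend on $\tau$.*

*Proof.* By continuity of $\phi$, the set $B'$ consists of the points of $B$ which project outside $O$. It is therefore compact. As the frontier of $\phi(O)$, it has smaller dimension.

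We have $\ell(m)\le d_{B'}(\phi(m))\le C\ell(m)$. The first inequality follows by projection. For the second, follow $\phi$ along the segment from $m$ to a nearest point outside $O$.

For $x\in\Omega_\tau$ with $\tau\le1/2$, a nearest point of $B$ is not in $B'$, so it is of the form $\phi(m)$. Hence $x=\Psi(m,w)$ with $\|w\|=d_B(x)$. It follows that $d_{B'}(x)$ is comparable to $\ell(m)$ and that $\|w\|\le C\tau\ell(m)$.

It remains to show that, for small $c$, the map $\Psi$ is a diffeomorphism from $\{\|w\|<c\ell(m)\}$ onto its image, with bounded inverse derivative. Consider the convex set
$$\{(m',w'):\ \|m'-m\|<2c\ell(m),\ \|w'\|<c\ell(m)\}.$$
By Lemma C.3, $D\Psi$ is within $Cc$ of the matrix $(J(m),N(m))$ on this set, and the singular values of that matrix are at least $1$. So $\Psi$ is injective there and $\|D\Psi^{-1}\|\le2$. Finally, if $\Psi(m,w)=\Psi(m',w')$ with $\ell(m')\le\ell(m)$, then $\|m-m'\|\le\|w\|+\|w'\|<2c\ell(m)$. Both points lie in the convex set above, so they coincide. ∎

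**Lemma C.5 (Energy estimate near a sheet).** *There are $\tau,\omega>0$ and $\Theta,C\ge1$ with the following property. Let $\varepsilon\in\,]0,1/2]$ and $q\ge1$. Let $x:I=[t_0,t_1]\to K\cap\Omega_\tau$ be an $\omega$-gradient curve with defect at most $\varepsilon$. Assume that*

- *$G\ge\varepsilon^q$ and $d_{B'}\ge\Theta\varepsilon$ on $I$, and $\int_I|\dot m|_m\,dt\le\tau/20$;*
- *$d_{B'}$, $|X_i|_m$ and $\|X_i\|$ stay between half and twice their values at $t_0$.*

*Then there is a union $Q_I$ of at most $C$ intervals such that*
$$\int_{Q_I}\frac{\Sigma^2}{G}\,dt\le C\varepsilon,\qquad\int_{I\setminus Q_I}\frac{\Sigma}{d_B}\,dt\le Cq\log(1/\varepsilon).$$

*Proof.* The constants below do not depend on $\tau,\omega,\Theta$, which are chosen along the way. Inequalities hold almost everywhere on $I$. Put
$$r=\|w\|,\quad v=\nabla_wF,\quad\lambda=|\dot m|_m,\quad u_i=F-\kappa_i,\quad S=\|v\|+\lambda r+\|e\|,\quad\chi=\|e\|^2/G .$$
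Define three constants by their values at $t_0$:
$$\ell_0=d_{B'},\qquad\Lambda_i=|X_i|_m,\qquad\Gamma_i=\|X_i\|+\varepsilon^q .$$
Then $r\le2\tau\ell_0$ and $\ell(m)\ge\ell_0/C$. By Lemmas C.3(b) and C.4, $\|\dot m\|+S\le CG$.

**Step 1: equations of motion.** Let $A$ be the matrix $\xi\mapsto(DN(m)\xi)w$. Then $\|A\dot m\|\le\lambda r$, $\|A\|\le C\tau\le1$, and
$$\dot x=(J+A)\dot m+N\dot w=-\nabla f+e .$$
Multiplying by $N^T$ gives
$$\|\dot w+v\|\le\lambda r+\|e\|.\tag{C.1}$$
In particular $\|\dot w\|\le S$, and $\Sigma\le CS$ by Lemma C.3(c). It therefore suffices to prove the two bounds with $S$ in place of $\Sigma$.

The matrix $J^TA$ is symmetric, since $\langle J\xi',A\xi\rangle=-\langle D^2\phi(\xi,\xi'),Nw\rangle$. Multiplying the equation of motion by $(J+A)^T$ thus gives
$$J^TJ\dot m+2J^TA\dot m+A^TA\dot m+A^TN\dot w=-\nabla_mF+(J+A)^Te .$$
Hence $\|J^TJ\dot m+\nabla_mF\|\le CS$. By Lemma C.3(b), for every $i$,
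$$\|\dot m-X_i\|\le C\big(S+|u_i|/\ell_0\big).\tag{C.2}$$
Since $G\le C(\|\dot m\|+S)$ and $G\ge\varepsilon^q$, it follows that
$$G\le C\big(S+\Gamma_i+|u_i|/\ell_0\big),\qquad\Gamma_i\le C\big(G+|u_i|/\ell_0\big).\tag{C.3}$$
Now measure (C.2) with the gauge and multiply by $r$. For some constant $C_1\geq1$,
$$\max\{\Lambda_ir-2\lambda r,\ \lambda r-2\Lambda_ir\}\le C_1\tau S+C_1r|u_i|/\ell_0^2 .$$
Set $b_i=\max\{0,\ \Lambda_i-C_1|u_i|/\ell_0^2\}$. For $\tau$ small we obtain
$$b_ir\le3S,\qquad\lambda^2r^2\le2\lambda b_ir^2+C_1\tau S^2+\lambda|u_i|.\tag{C.4}$$
For the second inequality, use $\Lambda_i\le b_i+C_1|u_i|/\ell_0^2$, multiply by $\lambda r\le S$, and recall that $r^2/\ell_0^2\le4\tau^2$.

**Step 2: decreasing energies.** By (C.1) and Lemma C.3(b),
$$\dot u_i\le-\|v\|^2+\|v\|(2\lambda r+\|e\|)+\lambda|u_i|\le-\tfrac16S^2+5\lambda^2r^2+2\|e\|^2+\lambda|u_i| .$$
Since $\chi\le\omega S$, the first inequality in (C.3) gives
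$$\|e\|^2=\chi G\le C\omega S^2+C\chi\Gamma_i+C\chi|u_i|/\ell_0 .$$
Put $\mu=\lambda+\chi/\ell_0$, so that $\int_I\mu\le2$ and $\mu r\le2S$. For $\tau$ and $\omega$ small, (C.4) yields
$$\dot u_i\le-\tfrac18S^2+10\lambda b_ir^2+C\mu|u_i|+C\chi\Gamma_i.\tag{C.5}$$

We cancel the term $10\lambda b_ir^2$ by a quadratic correction. Let
$$\sigma(t)=20\int_{t_0}^t\lambda\ \le\tau,\qquad E_i=u_i-\sigma b_ir^2 .$$
By (C.4), $|E_i-u_i|\le3\tau rS$. Moreover
$$\dot E_i=(\dot u_i-\sigma r^2\dot b_i)-20\lambda b_ir^2-2\sigma b_i\langle w,\dot w\rangle .$$
Here $|\sigma r^2\dot b_i|\le4C_1\tau^3|\dot u_i|$. For small $\tau$, the first term is thus $\dot u_i$ multiplied by a number in $[1/2,3/2]$. The last term is at most $6\tau S^2$. Also $\mu|u_i|\le\mu|E_i|+6\tau S^2$. After decreasing $\tau$ once more, (C.5) gives
$$\dot E_i\le-\tfrac1{20}S^2+C_2\mu|E_i|+C\chi\Gamma_i.\tag{C.6}$$

Define
$$Y_i=E_i\exp\Big(-C_2\operatorname{sign}(E_i)\int_{t_0}^t\mu\Big)-C_3\Gamma_i\int_{t_0}^t\chi .$$
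This function is absolutely continuous, and the exponential factor lies between two positive constants. Recall that $\int_I\chi\le\varepsilon$. For $C_3$ large, (C.6) gives
$$\dot Y_i\le-cS^2,\qquad|Y_i|\le C_4(|E_i|+\varepsilon\Gamma_i),\qquad|E_i|\le C_4(|Y_i|+\varepsilon\Gamma_i),\tag{C.7}$$
with $C_4\geq1$. On the set $\{E_i=0\}$, the first inequality holds because $E_i$ and the first term of $Y_i$ both have zero derivative almost everywhere.

**Step 3: splitting $I$.** Since $Y_i$ is nonincreasing, the set
$$Q_i=\{t\in I:\ |Y_i|\le2C_4\varepsilon\Gamma_i\}$$
is an interval, and $\int_{Q_i}S^2\le C\varepsilon\Gamma_i$. Let $Q_I=\bigcup_iQ_i$.

On $Q_i$ we have $|u_i|\le C\varepsilon\Gamma_i+3\tau rS$. The second inequality in (C.3) then gives $\Gamma_i\le CG+C\Gamma_i/\Theta$. For $\Theta$ large, $\Gamma_i\le CG$ on $Q_i$. Hence $\int_{Q_i}S^2/G\le C\varepsilon$, which proves the first bound.

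At a time outside $Q_I$, choose $i$ which attains the minimum in Lemma C.3(a). Then $|E_i|\le CrS$, and (C.7) gives $0<|Y_i|\le2C_4|E_i|\le CrS$. Therefore
$$\frac Sr\le C\,\frac{S^2}{|Y_i|}\le C\sum_l\frac{|\dot Y_l|}{|Y_l|}.$$
Each $Y_l$ is monotone and satisfies $|Y_l|\ge\varepsilon^{q+1}$ outside $Q_I$. It also satisfies $|Y_l|\le C$: indeed $u_l$ and $rS$ are bounded, and $\varepsilon\Gamma_l\le C$ by (C.3). Since $r=d_B$, integration gives
$$\int_{I\setminus Q_I}\frac S{d_B}\,dt\le Cq\log(1/\varepsilon).\qquad∎$$
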